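\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\T{\mathbb{T}}
\newcommand\tr{\operatorname{tr}}
\newcommand\Jac{\operatorname{Jac}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title{\bf Convergence Rate of Switched Systems\\ under Fast Random Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the almost sure exponential rate $\Lambda(\delta)$ of a linear switched system driven by a random input of time scale $\delta\to0$. The input may be independent, Markovian, or more generally regenerative with exponential tails.

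We first assume only that the leading eigenvalues of the averaged matrix, of real part $a$, are semisimple. We prove that $\Lambda(\delta)=a+\gamma\delta+o(\delta)$, where $\gamma$ is the Lyapunov exponent of an explicit linear diffusion. No irreducibility, positivity or hypoellipticity is required. The main tool is a continuity theorem for Lyapunov exponents that allows unbounded supports and reducible, singular limits.

We then consider Hurwitz matrices that share a weak quadratic Lyapunov function and whose average is not Hurwitz. For nondegenerate inputs we show that $\gamma$ is always negative, and that under time scales $\delta_j$ decreasing to zero the system is almost surely asymptotically stable if and only if $\sum\delta_j^2=+\infty$. The result for fixed $\delta$ extends to analytic nonlinear systems with globally asymptotically stable modes, Hurwitz linearizations, and a proper analytic weak Lyapunov function with positive definite Hessian.
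\end{abstract}

\section{Introduction}

The modes of a switched system often dissipate the same energy, but not strictly. Such a common weak Lyapunov function makes the system stable for every input. It does not make it asymptotically stable, even if each mode is, because fast switching may imitate an average of the modes that has undamped motions \cite{BJ11,BJN}. The speed of convergence must then depend on the time scale of the input.

Jouan and Naciri \cite{JN} proved that such a system has no convergence rate common to all dwell-time inputs, and gave a rate for each fixed dwell-time $\delta$. For linear modes $B_i$ with a non-Hurwitz average their exponent, $-\frac1{2\delta}\ln\max_i\norm{e^{\delta B_i}}$, is $O(\delta^2)$. This is a bound for the worst input, and it leaves two questions open.
\begin{enumerate}
\item What is the actual convergence rate for a typical input of time scale $\delta$?
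\item What happens for typical chaotic inputs, whose time scale tends to zero?
\end{enumerate}

The first question is an instance of a classical problem, the expansion of Lyapunov exponents under fast or weak noise. Over times of order $1/\delta$ the solutions are approximated by a diffusion \cite{K66,BP78,SV16}. The exponent, however, is a limit as $t\to+\infty$ for fixed $\delta$, and the difficulty is to exchange the two limits. Expansions are known for planar oscillators \cite{APW86}, under a coupling condition of H\"ormander type \cite{SS10}, and for cooperative matrices with an irreducible average \cite{MS}. In these situations the limit motion of the direction of the state has a single relevant invariant measure. This can fail for the systems of \cite{JN}, even when the matrices $B_i$ have no common invariant subspace (Example \ref{ex2}). To our knowledge no result covers the general case.

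We prove that the two limits can be exchanged, in any dimension, as soon as the leading eigenvalues of the averaged matrix are semisimple. This assumption is automatic when there is a weak Lyapunov function and the average is not Hurwitz. It cannot be dropped in general, since a Jordan block may produce fractional powers \cite{PW91}.

The paper is organized as follows. Section \ref{SecDef} defines the random inputs. Section \ref{SecCont} proves a continuity theorem for Lyapunov exponents. Continuity at reducible limits is known for compactly supported laws on $GL_d$ whose supports converge \cite{BV17,AEV}, but our limit has in general unbounded support and singular values equal to zero. Section \ref{SecLin} contains the main result, the expansion $\Lambda(\delta)=a+\gamma\delta+o(\delta)$. In Section \ref{SecWeak} we answer both questions for nondegenerate inputs and linear systems with a weak quadratic Lyapunov function. For Hurwitz modes with a non-Hurwitz average the rate is always of exact order $\delta$, and the criterion for chaotic inputs is $\sum\delta_j^2=+\infty$. Section \ref{SecNonlin} carries the first answer over to the nonlinear systems of \cite{JN}.

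\section{Basic definitions}\label{SecDef}

\subsection{The switched system}

We consider the system
$$\dot x=f_{u(t)}(x),\qquad x\in\R^d,\quad u(t)\in\{1,\dots,p\},$$
where the $f_i$ are smooth and vanish at the origin. The input $u$ is piecewise constant and right-continuous, and $\Phi_u^t(x)$ is the solution issued from $x$. A \emph{weak Lyapunov function} is a positive definite function $V$ such that $dV\cdot f_i\le0$ for all $i$. Until Section \ref{SecNonlin} the system is linear, $f_i(x)=B_ix$, and $\Phi_u^t$ is a matrix. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Random inputs}

\begin{definition}
A \emph{random word} is a random function $\omega:[0,\tau)\to\{1,\dots,p\}$ with finitely many switches, whose length $\tau>0$ satisfies $\E\tau=1$ and $\E e^{c\tau}<\infty$ for some $c>0$. Let $\tau_i$ be the time it spends in mode $i$, and $\pi_i=\E\tau_i$. The word is \emph{nondegenerate} if no linear hyperplane of $\R^p$ contains $(\tau_1,\dots,\tau_p)$ almost surely.
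\end{definition}

The condition $\E\tau=1$ only fixes the unit of time.

\begin{definition}
Let $u$ be the concatenation of independent copies of a random word. The \emph{random input of scale} $\delta>0$ is $u_\delta(t)=u(t/\delta)$. The \emph{averaged matrix} is $\bar B=\sum_i\pi_iB_i$.
\end{definition}

The two main examples are nondegenerate.
\begin{enumerate}
\item \emph{Coin tossing}: $\tau=1$ and $\omega\equiv i$ with probability $\pi_i>0$. Then $u_\delta$ has dwell-time $\delta$.
\item \emph{Markov switching}: $u$ is an irreducible continuous-time Markov chain, cut into words at its successive entrances into a fixed state.
\end{enumerate}

\subsection{Lyapunov exponents}

Let $G$ be a random matrix with $\E\ln^+\norm G<\infty$, and let $G^{(m)}=G_m\cdots G_1$ be a product of independent copies. Its Lyapunov exponent is
$$\lambda(G)=\inf_m\frac1m\E\ln\norm{G^{(m)}}\in[-\infty,+\infty),$$
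which is also the almost sure limit of $\frac1m\ln\norm{G^{(m)}}$ \cite{FK60}. A deterministic subspace is \emph{invariant} if $G$ maps it into itself almost surely. We use two elementary properties.
\begin{enumerate}
\item[(P1)] If a sequence $G_n$ converges to $G$ in law and the $\ln^+\norm{G_n}$ are uniformly integrable, then $\limsup\lambda(G_n)\le\lambda(G)$.
\item[(P2)] The exponent is unchanged by a deterministic conjugation. The exponent of a block triangular matrix is the largest exponent of its diagonal blocks.
\end{enumerate}
Property (P1) is Fatou's lemma for each $m$. For the nontrivial inequality in (P2), conjugate so that the off-diagonal blocks tend to zero and apply (P1).

If $g_\delta$ is the transition matrix of one word of scale $\delta$, then almost surely
$$\Lambda(\delta):=\lim_{t\to+\infty}\frac1t\ln\norm{\Phi^t_{u_\delta}}=\frac{\lambda(g_\delta)}\delta .$$
When $\Lambda(\delta)<0$, the number $-\Lambda(\delta)$ is the \emph{almost sure convergence rate}.

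\section{Continuity of the Lyapunov exponent}\label{SecCont}

The inequality in (P1) may be strict \cite{Ki82}. For invertible matrices, Furstenberg and Kifer \cite{FK83} and Hennion \cite{H84} showed that the obstruction is an invariant subspace of the limit with a smaller exponent. We remove these subspaces by a change of coordinates that depends on $n$. The idea of changing coordinates along a sequence, so as to prescribe the minimal invariant subspaces of the limit, comes from Ribet's lemma on lattices in representations \cite[Proposition 2.1]{R76}. Here the coordinates are given by an observability Gramian.

\begin{theorem}\label{cont}
Let $(G_n)$ be a sequence of random invertible $d\times d$ matrices, bounded in $L^2$, with $\E\ln^+\norm{G_n^{-1}}<\infty$. Assume that it converges in law to $G=G_K\oplus0$, relative to a deterministic splitting $\R^d=K\oplus L$ with $\dim K=k$. Assume also that:
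\begin{enumerate}
\item[(a)] $\liminf\lambda(\wedge^kG_n)\ge\E\ln|\det G_K|>-\infty$;
\item[(b)] for every deterministic sequence $T_n\in GL_d(\R)$ such that $T_nG_nT_n^{-1}$ is bounded in $L^2$, and for every $m\ge3$, the sequence $T_nG_n^{(m)}T_n^{-1}$ is bounded in $L^4$.
\end{enumerate}
Then $\lambda(G_n)\to\lambda(G)$.
\end{theorem}

\begin{proof}
The assumptions pass to subsequences. By (P1) it is therefore enough to find a subsequence along which $\liminf\lambda(G_n)\ge\lambda(G)$, and we extract subsequences freely. The case $k=0$ is trivial. Let $k\geq1$ and $j=\E\ln|\det G_K|$, so that $\lambda(G)\ge j/k$ is finite. We argue by induction on $d$.

\emph{Step 1: reduction to irreducible $G_n$.} Suppose that infinitely many $G_n$ have a nontrivial invariant subspace. After conjugation by orthogonal matrices tending to $I$, we may assume that it is a fixed subspace $U$. It is invariant under $G$, and hence under the projection onto $K$ along $L$, which is a polynomial in almost every value of $G$. The matrices $G'$ and $G''$ induced on $U$ and $\R^d/U$ thus have the same form as $G$, with $k=k'+k''$ and $j=j'+j''$. By (P2),
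$$\lambda(\wedge^kG_n)=\max_{0\leq i\leq k}\big(\lambda(\wedge^iG_n')+\lambda(\wedge^{k-i}G_n'')\big).$$
By (P1) the terms with $i\ne k'$ tend to $-\infty$, and for $i=k'$ the two summands have upper limits at most $j'$ and $j''$. Hence (a) holds for both blocks. So does (b): use $\operatorname{diag}(\varepsilon_nT_n',I)$ or $\operatorname{diag}(\varepsilon_nI,T_n'')$, with $\varepsilon_n$ so small that the off-diagonal block stays bounded in $L^2$. The induction hypothesis and (P2) then give the result. From now on no $G_n$ has a nontrivial invariant subspace.

\emph{Step 2: the change of coordinates.} Regard $\R^d$ as a module over the algebra generated by $I$ and the support of the law of $G$. By (P2) it has a composition factor $V_*$ on which the exponent of $G$ is $\lambda(G)$.

Nonisomorphic simple modules have distinct maximal ideals as annihilators. By the Chinese remainder theorem, some element of the algebra acts as the identity on $V_*$ and as zero on the factors not isomorphic to $V_*$. The span $\mathcal J$ of the products of at least three elements of the support is an ideal that does not annihilate $V_*$, so it contains an element acting as the identity on $V_*$. The product $b\in\mathcal J$ of these two elements acts on the factors like the first one. In particular its spectrum contains $1$ and is contained in $\{0,1\}$. We can write
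$$b=\sum_{m=3}^M\E\big[\varphi_m\,G^{(m)}\big],$$
where $\varphi_m$ is a bounded continuous function of the $m$ factors of $G^{(m)}$. Indeed such sums form a dense linear subspace of the finite-dimensional space $\mathcal J$.

Define $b_n$ by the same formula with $G_n$ in place of $G$, so that $b_n\to b$. Let $e_n$ be the spectral projection of $b_n$ for the disc $|\zeta-1|<1/2$. For large $n$ the $e_n$ are nonzero and bounded, and $b_n$ is uniformly invertible on the range of $e_n$. Put $\rho=2\sup_n\E\norm{G_n}^2$ and
$$q_n(x)=\sum_{m\ge3}\rho^{-m}\,\E\norm{e_nG_n^{(m)}x}^2 .$$
Then
\begin{equation}\label{gram}
\E q_n(G_nx)\le\rho\,q_n(x),\qquad \norm{e_nx}^2\le C\norm{e_nb_nx}^2\le Cq_n(x).
\end{equation}
The kernel of $q_n$ is thus a proper invariant subspace, hence zero. Write $q_n(x)=\norm{T_nx}^2$, and set $H_n=T_nG_nT_n^{-1}$ and $Q_n=e_nT_n^{-1}$. By \eqref{gram}, $H_n$ is bounded in $L^2$ and $Q_n$ is bounded. We may assume that $(G_n,H_n)\to(G,H)$ in law and that $Q_n\to Q$.

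By definition $\norm x^2=\sum_{m\ge3}\rho^{-m}\E\norm{Q_nH_n^{(m)}x}^2$, and by (b) each term passes to the limit. The operators $S\mapsto\E H_n^TSH_n$ are bounded. Their spectral radius is at most $\rho/2$, since they are conjugate to the operators defined by $G_n$. Their resolvents are therefore uniformly bounded on the circle of radius $3\rho/4$, and their $m$-th powers are $O((3\rho/4)^m)$ uniformly in $n$. Consequently
\begin{equation}\label{obs}
\norm x^2=\sum_{m\ge3}\rho^{-m}\,\E\norm{QH^{(m)}x}^2 .
\end{equation}

\emph{Step 3: the invariant subspaces of $H$.} Let $\mathcal B$ be the algebra generated by $(I,I)$ and the support of the law of $(G,H)$. The identities $\tr G_n^{(m)}=\tr H_n^{(m)}$ pass to the limit. The two representations of $\mathcal B$ on $\R^d$ therefore have the same character, and so the same composition factors with the same multiplicities. By (P2),
\begin{equation}\label{wedge}
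\lambda(\wedge^kH)=\lambda(\wedge^kG)=j .
\end{equation}
The matrices $T_nb_nT_n^{-1}$ converge to $b'=\sum_m\E[\varphi_mH^{(m)}]$, where $\varphi_m$ is still evaluated at the factors of $G^{(m)}$, and $(b,b')\in\mathcal B$. Hence $T_ne_nT_n^{-1}$ converges to the spectral projection $e'$ of $b'$ for the eigenvalue $1$. From $e_n^2=e_n$ we get $Q=Qe'$.

Let $U$ be a minimal nonzero invariant subspace of $H$. If $U$ were not isomorphic to $V_*$, we would have $b'U=0$, hence $e'U=0$ and $QU=0$, which contradicts \eqref{obs}. It follows that
\begin{equation}\label{socle}
\lambda(H|_U)\ge\lambda(G)\quad\text{for every nonzero invariant subspace $U$ of $H$.}
\end{equation}

\emph{Step 4: stationary measures.} Consider the compact space of pairs $(\R v,\Pi)$, where $\Pi$ is a $k$-plane and $v\in\Pi$ is a unit vector. Let $\Jac(M|\Pi)$ be the factor by which a matrix $M$ multiplies volumes in $\Pi$. For uniformly distributed $\Pi$ the singular value decomposition gives $\E\ln\Jac(M|\Pi)\ge\ln\norm{\wedge^kM}-C$. Ces\`aro averages of the images of the uniform measure therefore accumulate at an $H_n$-stationary measure $\nu_n$ such that
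$$\E J_n\ge\lambda(\wedge^kG_n),\qquad J_n=\ln\Jac(H_n|\Pi_n).$$
Here $(\R v_n,\Pi_n)$ has law $\nu_n$ and is independent of $H_n$. We may assume that $\nu_n\to\nu$, and we define $(\R v,\Pi)$ and $J$ in the same way from $\nu$ and $H$.

The $J_n^+$ are uniformly integrable, so $\E J\ge\limsup\E J_n\ge\liminf\E J_n\ge j$. In particular $H$ is almost surely injective on $\Pi$. The action is continuous at such points, so $\nu$ is $H$-stationary. Stationarity and \eqref{wedge} give $\E J\le j$. Thus $\E J_n\to\E J$, and the $J_n$ are uniformly integrable. Since
$$J_n-(k-1)\ln\norm{H_n}\le\ln\norm{H_nv_n}\le\ln\norm{H_n},$$
the $\ln\norm{H_nv_n}$ are uniformly integrable as well. Using the stationarity of $\nu_n$ we obtain
\begin{equation}\label{furst}
\lambda(G_n)=\lambda(H_n)\ge\E\ln\norm{H_nv_n}\longrightarrow\E\ln\norm{Hv}.
\end{equation}

\emph{Step 5: conclusion.} We follow the argument of \cite{FK83}. By Birkhoff's theorem $\chi=\lim\frac1m\ln\norm{H^{(m)}v}$ exists almost surely, and $\E\chi=\E\ln\norm{Hv}$. Let $h(\R v)=\E[\arctan\chi\mid\R v]$. The sequence $h(\R H^{(m)}v)$ is a bounded martingale converging to $\arctan\chi$. Its second moment is constant by stationarity, so the sequence is constant. Hence $\chi$ depends only on $\R v$.

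For $\alpha<\lambda(G)$, consider the vectors $x$ such that $\limsup\frac1m\ln\norm{H^{(m)}x}\le\alpha$ almost surely. They form a subspace, which is invariant by Fubini's theorem and has exponent at most $\alpha$. By \eqref{socle} it is zero. Therefore $\chi\ge\lambda(G)$ almost surely, and \eqref{furst} finishes the proof.
\end{proof}

\begin{remark}
Assumption (b) is obvious if $G_n$ takes finitely many values, with probabilities bounded below. With $k=d$, and using exterior powers, we recover the continuity of all the exponents of a finite family of invertible matrices with respect to the matrices and their positive weights. That result is due to Bocker-Neto and Viana \cite{BV17} for $d=2$ and to Avila, Eskin and Viana \cite{AEV} in general.
\end{remark}

\section{Convergence rate of linear switched systems}\label{SecLin}

No Lyapunov function is assumed in this section. Let $a$ be the largest real part of an eigenvalue of $\bar B$. Our only assumption is:
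\begin{enumerate}
\item[(S)] the eigenvalues of $\bar B$ with real part $a$ are semisimple.
\end{enumerate}
Set $A_i=B_i-aI$ and $A=\bar B-aI$. Let $K$ and $L$ be the central and stable subspaces of $A$, let $k=\dim K$, and let $P$ be the projection onto $K$ along $L$. For a matrix $M$ we write $M_K=PM|_K$. By (S) the closure $\T$ of $\{e^{tA}|_K:t\in\R\}$ is a compact group, whose Haar probability measure is denoted by $d\theta$. Define
$$\xi=\int_0^\tau A_{\omega(t)}\,dt-A,\qquad D=\E\iint_{0<s<t<\tau}A_{\omega(t)}A_{\omega(s)}\,ds\,dt-\tfrac12A^2 .$$
For coin tossing, $\xi=B_i-\bar B$ with probability $\pi_i$, and $D=\frac12\E\xi^2$.

Let $W$ be the centered Brownian motion in $\operatorname{End}(K)$ such that $W(1)$ has the covariance of $\theta^{-1}\xi_K\theta$, where $\theta$ has law $d\theta$ and is independent of $\xi$. The \emph{limit diffusion} is the solution of the It\^o equation
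\begin{equation}\label{sde}
dZ=(D_0\,ds+dW)Z,\qquad Z(0)=I_K,\qquad D_0=\int_\T\theta^{-1}D_K\theta\,d\theta .
\end{equation}
Its multiplicative increments are independent and stationary, and its law is invariant under conjugation by $\T$. By It\^o's formula
\begin{equation}\label{det}
\E\ln\det Z(s)=s\big(\tr D_K-\tfrac12\E\tr(\xi_K^2)\big).
\end{equation}
Its exponent $\gamma=\lambda(Z(1))=\lim_{s\to\infty}\frac1s\ln\norm{Z(s)}$ is therefore finite.

\begin{theorem}\label{main}
For any matrices $B_1,\dots,B_p$ and any random word such that (S) holds,
$$\Lambda(\delta)=a+\gamma\,\delta+o(\delta)\qquad\text{as }\delta\to0 .$$
\end{theorem}

Replacing $B_i$ by $A_i$ subtracts $a$ from $\Lambda(\delta)$, so we assume that $a=0$. We choose a Euclidean norm for which $K\perp L$, $A|_K$ is skew-symmetric and $\norm{e^{tA}|_L}\le e^{-ct}$.

The matrix $g_\delta$ is an entire function of $\delta$, and $\norm{g_\delta^{\pm1}}\le e^{C|\delta|\tau}$. For each $q<\infty$ it is thus analytic near $\delta=0$ with values in $L^q$, and
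\begin{equation}\label{exp}
g_\delta=\bar g_\delta+\delta\xi_\delta,\qquad \bar g_\delta=\E g_\delta=e^{\delta A}+\delta^2D+O(\delta^3),\qquad \xi_\delta=\xi+O(\delta).
\end{equation}

In view of Section \ref{SecWeak} we let the $j$-th word have its own scale $\delta_j$, with $\delta_1\ge\delta_2\ge\cdots$. We denote by $g_j=\bar g_j+\delta_j\xi_j$ its transition matrix, and put
$$\Phi_n=g_n\cdots g_1,\qquad t_n=\sum_{j\le n}\delta_j,\qquad s_n=\sum_{j\le n}\delta_j^2 .$$
The terms of $\Phi_n-\E\Phi_n=\sum_j\bar g_n\cdots\bar g_{j+1}\,\delta_j\xi_j\Phi_{j-1}$ are martingale differences. For fixed $q\ge2$, small $\delta_1$ and bounded $s_n$, the inequalities of Burkholder and Gronwall, together with \eqref{exp}, give
\begin{equation}\label{mom}
\norm{\Phi_n-\E\Phi_n}_{L^q}^2\le Cs_n,\qquad\norm{\E\Phi_n-e^{t_nA}}\le Cs_n .
\end{equation}

The first lemma is a diffusion approximation of the usual kind (compare \cite{K66,SV16}).

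\begin{lemma}\label{diff}
Let the nonincreasing sequence $(\delta_j)$ and the integer $n$ vary in such a way that $\delta_1\to0$ and $s_n\to s\in(0,+\infty)$. Then $(I-P)\Phi_n\to0$ in $L^2$, and $e^{-t_nA}P\Phi_n\to Z(s)P$ in law.
\end{lemma}

\begin{proof}
Let $y_m$ be the mean square Hilbert--Schmidt norm of $Y_m=(I-P)\Phi_m$. By \eqref{exp} and \eqref{mom} we have $y_m\le(1-c\delta_m)y_{m-1}+C\delta_m^2$, so that $y_m\le Ce^{-ct_m}+C\delta_1$. Since $t_n\ge s_n/\delta_1$, the first assertion follows. Moreover $\sum_{m\le n}\delta_m^2\sqrt{y_{m-1}}\to0$.

Let $\theta_m=e^{t_mA}|_K$ and $Z_m=\theta_m^{-1}P\Phi_m$. Then
$$Z_m-Z_{m-1}=\theta_m^{-1}P\big(\delta_m\xi_m+\delta_m^2D+O(\delta_m^3)\big)(\theta_{m-1}Z_{m-1}+Y_{m-1}).$$
Hence $\norm{Z_m-Z_l}_{L^4}^2\le C|s_m-s_l|$, and the linear interpolations of $s_m\mapsto Z_m$ are tight. Up to errors whose sum tends to zero in $L^1$, the conditional mean of this increment is $\delta_m^2\theta_m^{-1}D_K\theta_mZ_{m-1}$, and its conditional covariance is that of $\delta_m\theta_m^{-1}\xi_K\theta_mZ_{m-1}$.

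Both expressions are $\delta_m^2$ times a polynomial of degree at most two in $Z_{m-1}$, whose coefficients are trigonometric polynomials in $t_m$. Put $\delta(t)=\delta_m$ on $(t_{m-1},t_m]$. This function is monotone, so for a frequency $\alpha\ne0$ and $l<l'\le n$,
$$\sum_{l<m\le l'}\delta_m^2e^{i\alpha t_m}=\int_{t_l}^{t_{l'}}\delta(t)e^{i\alpha t}\,dt+O(\delta_1)=O(\delta_1).$$
Freezing $Z_m$ on short intervals of the variable $s_m$, we see that the coefficients can be replaced by their means over $\T$. Every limit point thus solves the martingale problem of the linear equation \eqref{sde} with initial value $P$. This problem is well posed, which proves the lemma (see \cite[Section 7.4]{EK86}).
\end{proof}

In the rest of this section all the $\delta_j$ are equal to $\delta$. The next two lemmas provide assumptions (a) and (b) of Theorem \ref{cont}.

\begin{lemma}\label{simple}
Suppose that $K$ is spanned by a unit vector $v_0$. Then
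$$\liminf_{\delta\to0}\delta^{-2}\lambda(g_\delta)\ge\langle v_0,Dv_0\rangle-\tfrac12\E\langle v_0,\xi v_0\rangle^2 .$$
\end{lemma}

\begin{proof}
The matrix $(\bar g_\delta-I)/\delta$ is an analytic perturbation of $A$, for which $0$ is a simple eigenvalue. Hence $\bar g_\delta$ has an eigenvalue $\mu=1+\delta^2\langle v_0,Dv_0\rangle+O(\delta^3)$, with left and right eigenvectors $\ell$ and $v$ analytic in $\delta$. We normalize them so that $\norm\ell=1$, $\ell(v)=1$ and $v\to v_0$. Then $\ell\to\langle v_0,\cdot\rangle$.

The quadratic form $\sum_{j=0}^d\E\,\ell(\Phi_jx)^2$ is analytic in $\delta$. There is thus an integer $\kappa\geq0$ such that its nonzero eigenvalues are at least $c\delta^\kappa$ for small $\delta>0$. Its kernel $U$ is invariant under $g_\delta$, because the kernels of the partial sums stabilize within $d$ steps. We work in $\R^d/U$ with the quotient norm. The form $\ell$ is well defined there, and passing to the quotient increases neither operator norms nor exponents.

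Fix $\eta\in(0,1/2)$ and let $\mathcal C=\{x\neq0:\norm{x-\ell(x)v}\le\eta|\ell(x)|\}$. Let $\nu$ be a $g_\delta$-stationary measure on the projective space of $\R^d/U$. We claim that
\begin{equation}\label{cone}
\nu(\mathcal C^c)=O(\delta^3).
\end{equation}

Take $n=\lceil C_0\delta^{-1}\ln(1/\delta)\rceil$. Since $\norm{\wedge^2e^{tA}}\le e^{-ct}$, the expansion \eqref{exp} gives $\E\norm{\wedge^2\Phi_n}^2\le Ce^{-c\delta n}$. Choose $C_0$ large, and use \eqref{mom} with $q$ large. For small $\delta$ the event
$$\mathcal E=\big\{\norm{\Phi_n-v\ell}\le\eta/10,\ \ \norm{\wedge^2\Phi_n}\le\delta^{\kappa+1}\big\}$$
then has probability at least $1-\delta^{2\kappa+3}$. On $\mathcal E$ the matrix $\Phi_n$ maps $\mathcal C$ into the cone defined by $\eta/2$.

Now let $x$ be any unit vector of $\R^d/U$. The sequence $\mu^{-j}\ell(\Phi_jx)$ is a martingale and $\mu^n\to1$, so $\E\,\ell(\Phi_nx)^2\ge c\delta^\kappa$. Also $\E\,\ell(\Phi_nx)^4\le C$. By the Paley--Zygmund inequality, $|\ell(\Phi_nx)|\ge c\delta^{\kappa/2}$ with probability at least $c\delta^{2\kappa}$. If $\mathcal E$ occurs as well, the lines spanned by $\Phi_nx$ and $\Phi_nv$ make an angle $O(\delta)$, so $\Phi_nx\in\mathcal C$.

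Thus in $n$ steps the cone is entered with probability at least $c\delta^{2\kappa}$, and left with probability at most $\delta^{2\kappa+3}$. Under $\nu$ the two flows balance, which proves \eqref{cone}.

Consider the norm $\psi(x)=\max\{|\ell(x)|,\norm x/2\}$. By stationarity,
$$\lambda(g_\delta)\ge\int\E\ln\frac{\psi(g_\delta x)}{\psi(x)}\,d\nu(x).$$
The logarithm is bounded in absolute value by $\ln2+C\delta\tau$. The set $\mathcal C^c$ and the event $\{\tau>\delta^{-1/2}\}$ therefore contribute $O(\delta^3)$. For $x\in\mathcal C$ with $\ell(x)=1$ we have $\psi(x)=1$ and $\psi(g_\delta x)\ge|\mu+\delta\ell(\xi_\delta x)|$. Expanding the logarithm on $\{\tau\le\delta^{-1/2}\}$ we get
$$\E\ln\psi(g_\delta x)\ge\mu-1-\tfrac12\delta^2\,\E\,\ell(\xi_\delta x)^2-C\delta^3 .$$
Since $\norm{x-v}\le\eta$, it remains to let $\delta$ and then $\eta$ tend to zero.
\end{proof}

Let $\sigma>0$ and $w=e^{-\sigma\delta^2}$. Let $N$ be independent of the words, with $\Prob(N=n)=(1-w)w^n$ for $n\ge0$, and set $G_\delta=\Phi_N$. In the following lemma the constant does not depend on $T$.

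\begin{lemma}\label{hyper}
Fix $\sigma$ large enough. Then $G_\delta$ is bounded in $L^2$ as $\delta\to0$. For each $m\ge3$ there is a constant $C_m$ such that, for all small $\delta$ and all $T\in GL_d(\R)$,
$$\norm{TG_\delta^{(m)}T^{-1}}_{L^4}\le C_m\norm{TG_\delta T^{-1}}_{L^2}.$$
\end{lemma}

\begin{proof}
\emph{Step 1: one word.} We first show that the $L^2$ and $L^4$ norms are uniformly equivalent on the span of the entries of $\xi_\delta$. Choose a maximal family of entries whose Gram determinant, which is analytic in $\delta$, is not identically zero. If a nontrivial linear combination of them vanishes at $\delta=0$, divide it by $\delta$ and substitute it for one of the functions it involves. This preserves the span for $\delta\ne0$ and lowers the order of vanishing of the determinant. After finitely many steps we have an analytic basis that is still independent at $\delta=0$.

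There is thus $c_1\ge1$ such that $\norm\eta_{L^4}\le c_1\norm\eta_{L^2}$ for all $\eta$ in the span and all small $\delta>0$. As $\eta$ is centered, for every real $\alpha$
$$\E(\alpha+\eta)^4\le\alpha^4+8\alpha^2\E\eta^2+3\E\eta^4\le(\alpha^2+z\E\eta^2)^2,\qquad z=4c_1^2 .$$

\emph{Step 2: products.} We tensorize this inequality in Bonami's way \cite{B70}. Let $\Phi_n^{[y]}$ be the product of the matrices $g_j^{[y]}=\bar g_\delta+\sqrt y\,\delta\xi_j$. For every linear form $\ell$ on matrices,
\begin{equation}\label{bonami}
\norm{\ell(\Phi_n)}_{L^4}\le\norm{\ell(\Phi_n^{[z]})}_{L^2}.
\end{equation}
Indeed let $\E_n$ be the mean over the last word, and take the norms on the right below with respect to the other words. Step 1 and Minkowski's inequality give
$$\norm{\ell(\Phi_n)}_{L^4}^2\le\big\Vert\E_n\,\ell(g_n^{[z]}\Phi_{n-1})^2\big\Vert_{L^2}\le\E_n\norm{\ell(g_n^{[z]}\Phi_{n-1})}_{L^4}^2 ,$$
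and \eqref{bonami} follows by induction.

\emph{Step 3: removing the factor $z$.} Let $F_n(y)$ be the mean square Hilbert--Schmidt norm of $T\Phi_n^{[y]}T^{-1}$. By orthogonality it is a polynomial in $y$ with nonnegative coefficients. Moreover
$$F_n(y)=\tr\big(T^TT\,\mathcal M_y^n((T^TT)^{-1})\big),\qquad\mathcal M_y(S)=\bar g_\delta S\bar g_\delta^T+y\delta^2\,\E\,\xi_\delta S\xi_\delta^T .$$
The operator $\mathcal M_y$ acts on a space of dimension $r=d^2$. There is $\beta>0$ such that $\norm{\mathcal M_y}\le e^{\beta\delta^2}$ for all complex $y$ with $|y|\le2z$. We fix $\sigma>2(\beta+r)$. Taking $T=I$ shows that $G_\delta$ is bounded in $L^2$.

The function $R(y)=(1-w)\sum_nw^nF_n(y)$ is a quotient of two polynomials of degree at most $r$. Its denominator $\det(I-w\mathcal M_y)$ has no zero in $|y|\le2z$, so its modulus varies by a factor at most $3^r$ in $|y|\le z$. The modulus of the numerator at $z$ is at most $z^r$ times its maximum on the unit circle, where $|R|\le R(1)$. Hence
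$$R(z)\le(3z)^rR(1).$$

\emph{Step 4: a bound for each $n$.} Let $\phi_n=e^{-\beta\delta^2n}F_n(z)\ge0$. The Cayley--Hamilton theorem, applied to the contraction $(e^{-\beta\delta^2}\mathcal M_z)^h$, gives
\begin{equation}\label{CH}
\phi_n\le\sum_{j=1}^r\binom rj\phi_{n-jh}\qquad\text{for all integers }1\le h\le n/r .
\end{equation}
Summing over $h$ we get $(n+1)\phi_n\le C\sum_{l\le n}\phi_l$, which also holds trivially for $n<r$. Put $h_0=\lceil\delta^{-2}\rceil$. For $n\le(r+1)h_0$ the last sum is at most $C\delta^{-2}R(z)$. In particular $\phi_n\le CR(z)$ for $h_0\le n\le(r+1)h_0$. For larger $n$, induction on \eqref{CH} with $h=h_0$ gives $\phi_n\le C2^{rn/h_0}R(z)$. Writing $s=(n+1)\delta^2$, we have in all cases
$$F_n(z)\le C(1+s^{-1})\,e^{(\beta+r)s}R(1).$$

Finally $G_\delta^{(m)}$ has the law of $\Phi_{N'}$, where $N'$ is a sum of $m$ independent copies of $N$, and $\Prob(N'=n)\le C_m\delta^2s^{m-1}e^{-\sigma s}$. Applying \eqref{bonami} to each entry we obtain
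$$\E\norm{TG_\delta^{(m)}T^{-1}}^4\le C_mR(1)^2\sum_{n\ge0}\delta^2s^{m-1}(1+s^{-1})^2e^{-(\sigma-2\beta-2r)s}.$$
For $m\ge3$ this Riemann sum is bounded. Since $R(1)$ is the mean square Hilbert--Schmidt norm of $TG_\delta T^{-1}$, the lemma is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\delta\to0$ along any sequence. Along a subsequence $(e^{N\delta A}|_K,N\delta^2)$ converges in law to a pair $(\theta,S)$, where $\theta\in\T$ and $S$ is exponential with mean $1/\sigma$. By Lemma \ref{diff}, $G_\delta$ converges in law to $G=\theta Z(S)\oplus0$, with $Z$ independent of $(\theta,S)$.

The elements of $\T$ are isometries, and conjugation by them preserves the law of $Z$. Hence $\norm{G^{(m)}}$ has the law of $\norm{Z(S_1+\dots+S_m)}$, with independent copies $S_i$ of $S$, and $\lambda(G)=\gamma/\sigma$. On the other hand
$$\lambda(G_\delta)=\E N\cdot\lambda(g_\delta),\qquad\lambda(\wedge^kG_\delta)=\E N\cdot\lambda(\wedge^kg_\delta),\qquad\E N\sim\frac1{\sigma\delta^2}.$$
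It is therefore enough to check the assumptions of Theorem \ref{cont}. Assumption (b) is Lemma \ref{hyper}.

For (a), note that $\wedge^kg_\delta$ is the transition matrix of the switched system induced on $\wedge^k\R^d$. This system satisfies (S) with $a=0$, and its central subspace is the line $\wedge^kK$. If $v_0$ is a unit vector of this line, then by \eqref{exp}
$$\langle v_0,(\wedge^kg_\delta)v_0\rangle=\det(g_\delta)_K=\det\big(I_K+\delta\xi'+\delta^2D_K+O(\delta^3)\big),$$
where $\xi'$ is centered and equal to $\xi_K+O(\delta)$. The term of order $\delta$ of this determinant is $\delta\tr\xi_K$, and its mean is
$$1+\delta^2\big(\tr D_K+\tfrac12\E(\tr\xi_K)^2-\tfrac12\E\tr(\xi_K^2)\big)+O(\delta^3).$$
Lemma \ref{simple}, applied to the induced system, gives
$$\liminf\delta^{-2}\lambda(\wedge^kg_\delta)\ge\tr D_K-\tfrac12\E\tr(\xi_K^2).$$
By \eqref{det} this is assumption (a).
\end{proof}

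\begin{corollary}
Suppose that $\bar B$ is diagonalizable over $\mathbb C$, and let $a_1\ge\dots\ge a_d$ be the real parts of its eigenvalues. Then all the Lyapunov exponents $\Lambda_1(\delta)\ge\dots\ge\Lambda_d(\delta)$ of the switched system have expansions $\Lambda_j(\delta)=a_j+\gamma_j\delta+o(\delta)$.
\end{corollary}

\begin{proof}
The sum $\Lambda_1+\dots+\Lambda_j$ is the top exponent of the system induced on $\wedge^j\R^d$, which satisfies (S).
\end{proof}

\section{Systems with a weak quadratic Lyapunov function}\label{SecWeak}

In this section the word is nondegenerate and the $B_i$ share a weak quadratic Lyapunov function. We take it as the square of the norm, so that $B_i+B_i^T\le0$. If $\bar B$ is Hurwitz, ordinary averaging and (P1) give $\limsup_{\delta\to0}\Lambda(\delta)\le a<0$. We therefore assume that $\bar B$ is not Hurwitz. Since $e^{t\bar B}$ is bounded, (S) then holds with $a=0$.

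A nonzero subspace is called \emph{conservative} if all the $B_i$ leave it invariant and are skew-symmetric on it. If there is one, then $\norm{\Phi_u^t}=1$ for every input. There is none as soon as one of the $B_i$ is Hurwitz. Let $\Gamma\geq0$ be the symmetric operator on $K$ defined by
$$\langle x,\Gamma x\rangle=\int_\T\E\norm{(I-P)\xi\theta x}^2\,d\theta .$$

\begin{theorem}\label{weak}
Let the $B_i$ share a weak quadratic Lyapunov function and have no conservative subspace. Assume that the word is nondegenerate and that $\bar B$ is not Hurwitz. Then
$$\Lambda(\delta)\sim\gamma\,\delta\quad\text{as }\delta\to0,\qquad\text{with }\gamma<0 .$$
Moreover $-\frac1{2k}\tr\Gamma\le\gamma\le-\frac12\min\operatorname{spec}\Gamma$.
\end{theorem}

\begin{proof}
On $K$ the contractions $e^{t\bar B}$ lie in the compact group $\T$, so they are isometries. As all the $\pi_i$ are positive, $(B_i+B_i^T)x=0$ for all $x\in K$ and all $i$. It follows that $L=K^\perp$ and that $\xi_K$ and $W$ are skew-symmetric. For $x\in K$ we also have $\langle x,B_iB_jx\rangle=-\langle B_ix,B_jx\rangle$, whence
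$$2\langle x,Dx\rangle=-\E\norm{(\xi+\bar B)x}^2+\norm{\bar Bx}^2=-\E\norm{\xi x}^2 .$$
It\^o's formula now gives
\begin{equation}\label{ito}
d\norm{Zx}^2=-\langle Zx,\Gamma Zx\rangle\,ds ,
\end{equation}
and \eqref{det} becomes $\E\ln\det Z(s)=-\frac s2\tr\Gamma$. These two identities prove the bounds on $\gamma$.

It remains to show that $\gamma<0$ even when $\Gamma$ is singular. By \eqref{ito} the kernels of the operators $I_K-\E Z(s)^TZ(s)\ge0$ decrease with $s$. Let $U$ be their intersection. It is invariant under $\T$, and hence under $\bar B$. By the Markov property, $Z(s)x$ stays in $U$ almost surely when $x\in U$.

Let $x\in U$. The component of $Z(s)x$ orthogonal to $U$ has zero quadratic variation. Differentiating this variation at $s=0$ shows that $\xi_Kx\in U$ almost surely. By \eqref{ito} we also have $\langle x,\Gamma x\rangle=0$, so that $\xi x=\xi_Kx$ almost surely. Thus $\sum_i\tau_iB_i=\xi+\bar B$ preserves $U$ almost surely. By nondegeneracy each $B_i$ preserves $U$, and it is skew-symmetric there because $U\subset K$. Hence $U=0$.

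There are consequently $s>0$ and $\alpha<1$ such that $\E\norm{Z(s)x}^2\le\alpha\norm x^2$ for all $x\in K$. By independence of the increments $\E\norm{Z(s)}^2$ decays exponentially, and $\gamma<0$.
\end{proof}

We now let the scale tend to zero along the input. For coin tossing the resulting inputs are almost surely chaotic in the sense of \cite{BJ11}, so they lie beyond the nonchaotic class proposed for future work in \cite{JN}.

\begin{theorem}\label{chaotic}
Under the assumptions of Theorem \ref{weak}, let the $j$-th word have scale $\delta_j$, where $(\delta_j)$ is a deterministic nonincreasing sequence with $\delta_j\to0$ and $\sum\delta_j=+\infty$. Let $\Phi_n$ be the transition matrix of the first $n$ words, and $s_n=\sum_{j\le n}\delta_j^2$. There are positive constants $c,C$ such that
$$c\,e^{-Cs_n}\le\E\norm{\Phi_n}\le Ce^{-cs_n}\qquad\text{for all }n.$$
Moreover:
\begin{enumerate}
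\item if $\sum\delta_j^2=+\infty$, then almost surely $\limsup s_n^{-1}\ln\norm{\Phi_n}\le\gamma<0$, and all the solutions converge to the origin;
\item if $\sum\delta_j^2<+\infty$, then almost surely some solution does not converge to the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Phi_n=\Phi_{n,m}\Phi_m$. In the norm of Section \ref{SecLin}, for small $\delta$, the matrix $\bar g_\delta$ preserves the cone $\norm{(I-P)x}\le\norm{Px}$ and satisfies $\norm{P\bar g_\delta x}\ge(1-C\delta^2)\norm{Px}$ on it. Hence $\E\norm{\Phi_{n,m}}\ge\norm{\E\Phi_{n,m}}\ge ce^{-Cs_n}$ for a fixed large $m$. The lower bound follows, since $\Phi_m$ is invertible and independent of $\Phi_{n,m}$. The upper bound is trivial if $s_n$ is bounded.

Suppose that $s_n\to+\infty$. Fix $s>0$, and cut the input into successive blocks of words on which the sum of the $\delta_j^2$ tends to $s$. The norms of their transition matrices are independent and at most $1$. By Lemma \ref{diff} they converge in law to $\norm{Z(s)}$. For large $s$ we have $\E\norm{Z(s)}<1$, which gives the upper bound. The strong law of large numbers, applied to the logarithms truncated from below, gives almost surely
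$$\limsup s_n^{-1}\ln\norm{\Phi_n}\le s^{-1}\E\ln\norm{Z(s)} .$$
Letting $s\to+\infty$ proves the first item.

Suppose finally that $s_n$ is bounded. The matrices $\bar g_j$ and $e^{t\bar B}$ are contractions, and $\norm{e^{t\bar B}}=1$. By \eqref{exp}, $\E\norm{\Phi_{n,m}}\ge1-C\sum_{j>m}\delta_j^2$ for large $m$. Since $\norm{\Phi_{n,m}}\le1$ and $\Phi_m$ is invertible,
$$\Prob(\Phi_n\to0)=\Prob(\Phi_{n,m}\to0)\le C\sum_{j>m}\delta_j^2 ,$$
and the right-hand side tends to zero as $m\to+\infty$.
\end{proof}

\begin{example}
The example studied in \cite{JN} is
$$B_1=\begin{pmatrix}0&-1\\1&-1\end{pmatrix},\qquad B_2=\begin{pmatrix}0&1\\-1&-1\end{pmatrix}.$$
For a fair coin $\bar B=\operatorname{diag}(0,-1)$, $k=1$ and $\Gamma=1$, so that $\Lambda(\delta)\sim-\delta/2$. Periodic alternation with the same dwell-time only gives a rate $O(\delta^2)$, because $e^{\delta B_1/2}e^{\delta B_2}e^{\delta B_1/2}=e^{2\delta\bar B}+O(\delta^3)$.
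\end{example}

\begin{example}\label{ex2}
Toss a fair coin between the two Hurwitz matrices
$$B_\pm=\begin{pmatrix}0&\mp E\\\pm E&-M\end{pmatrix},\qquad E=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad M=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
They have no nontrivial common invariant subspace, since $E^2$ and $M$ have no common eigenvector. Nevertheless $W=0$ and $Z(s)=\operatorname{diag}(e^{-s/2},e^{-2s})$. The limit is not hypoelliptic, and it has two invariant lines with different exponents. Theorem \ref{main} gives $\Lambda(\delta)\sim-\delta/2$.
\end{example}

\section{Extension to nonlinear switched systems}\label{SecNonlin}

We finally adopt the setting of \cite[Section 5]{JN}:
\begin{enumerate}
\item[(i)] each $f_i$ is analytic, and the origin is globally asymptotically stable for it;
\item[(ii)] there is an analytic weak Lyapunov function $V$;
\item[(iii)] each matrix $B_i=Df_i(0)$ is Hurwitz;
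\item[(iv)] $V$ is proper, with a positive definite Hessian at the origin.
\end{enumerate}
The quadratic terms of the inequalities $dV\cdot f_i\le0$ show that the Hessian is a weak quadratic Lyapunov function for the $B_i$ \cite[Lemma 5.2]{JN}. We use the associated norm, and denote by $\Lambda(\delta)$ the exponent of the linearized system.

\begin{theorem}
Assume (i) to (iv), and let $\delta,R>0$. Then almost surely
$$\lim_{t\to+\infty}\frac1t\ln\sup_{0<V(x)\le R}\frac{\norm{\Phi^t_{u_\delta}(x)}}{\norm x}=\Lambda(\delta).$$
If the word is nondegenerate and $\bar B$ is not Hurwitz, this limit is equivalent to $\gamma\delta$ as $\delta\to0$, with $\gamma<0$.
\end{theorem}

\begin{proof}
The supremum is at least the norm of the differential at the origin, so the lower limit is at least $\Lambda(\delta)$.

By analyticity and (i), $V$ is strictly decreasing along the nonzero solutions of each $f_i$. Almost surely the input is constant on infinitely many disjoint intervals of some fixed length. On a compact annulus $\{r\le V\le R\}$ each of these intervals lowers $V$ by at least a fixed positive amount. The solutions issued from $\{V\le R\}$ therefore converge uniformly to the origin.

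Let $\varepsilon>0$. After a finite time all these solutions stay in a region where $\norm{f_i(x)-B_ix}\le\varepsilon\norm x$ for all $i$. Consider a later block of $m$ words, with duration $t_*$ and linear transition matrix $M$. By variation of constants it multiplies the norm of such a solution by at most $\norm M+e^{\varepsilon t_*}-1$. Before that time, and inside each block, the norm grows by at most a constant factor, because $V$ is nonincreasing and comparable to $\norm x^2$ on $\{V\le R\}$. By the strong law of large numbers the upper limit is at most
$$\frac1{m\delta}\,\E\ln\big(\norm M+e^{\varepsilon t_*}-1\big).$$
Letting $\varepsilon\to0$ and then $m\to+\infty$ gives $\Lambda(\delta)$. The last assertion is Theorem \ref{weak}.
\end{proof}

\section{Conclusion}

We have shown that the almost sure exponent of a linear system under fast random switching has a first order expansion whenever the leading eigenvalues of the average are semisimple, however degenerate the limit diffusion may be.

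For Hurwitz modes with a weak quadratic Lyapunov function and a non-Hurwitz average, nondegenerate random inputs give a rate of exact order $\delta$, where the dwell-time bound of \cite{JN} is $O(\delta^2)$. When the scales decrease to zero, convergence holds precisely when $\sum\delta_j^2$ diverges.

We have not proved that the almost sure upper bound $\gamma$ in Theorem \ref{chaotic} is always attained, nor a nonlinear version of that theorem.

\end{document}
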